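# On RIC Bounds under Which a Smaller Exponent Never Hurts $\ell_q$ Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** If $\ell_p$ minimization recovers all $k$-sparse vectors, so does $\ell_q$ minimization for every $q<p$. For a single support or a single vector this implication is false. We determine how large the Restricted Isometry Constant (RIC) $\delta_{2k}$ must be before it can fail. If $\delta_{2k}\le 0.9172\ldots$, then on each support of size at most $k$, success at one exponent implies success at all smaller ones. This constant is sharp, and above it success and failure can alternate any number of times. We also characterize the possible sets of failing exponents and find the least RIC needed for each. Finally, we obtain the sharp bound under which every $k$-sparse vector recovered by $\ell_1$ minimization is recovered by $\ell_q$ minimization. The bounds are expressed through best uniform approximations of $t^2$ on $[0,1]$.

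## 1 Introduction

Let $\Phi$ be a real $m\times n$ matrix with $m<n$. Compressed sensing seeks to recover a vector $x$ from $\Phi x$ when $x$ is $k$-sparse, that is, has at most $k$ nonzero entries. The usual hypothesis on $\Phi$ involves the following quantity from [2].

**Definition 1.** The restricted isometry constant $\delta_k$ is the least $\delta\ge0$ such that $(1-\delta)\|y\|_2^2\le\|\Phi y\|_2^2\le(1+\delta)\|y\|_2^2$ for all $k$-sparse $y$.

For $q\in(0,1]$, we say that *$\ell_q$ recovers $x$* if $x$ is the unique solution of
$$\min\{\|z\|_q \mid \Phi z=\Phi x\}.$$
For an index set $T$, we say that *$\ell_q$ recovers $T$* if it recovers every vector vanishing outside $T$. Recovery of all $k$-sparse vectors at once is well understood.

**Theorem 1** ([5]; see also [3]). *If $\ell_p$ recovers all $k$-sparse vectors and $0<q<p\le1$, then so does $\ell_q$.*

**Theorem 2** ([4, 9]). *Let $\zeta\in(0,1)$ solve $\frac q2\zeta^{2/q}+\zeta=1-\frac q2$, and put $\delta^*(q)=\zeta/(2-q-\zeta)$. If $\delta_{2k}<\delta^*(q)$, then $\ell_q$ recovers all $k$-sparse vectors. The bound is sharp.*

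Throughout, *sharp* means that no larger constant works for all $k$. The value $\delta^*(1)=1/\sqrt2$ is the bound of Cai and Zhang [1], and $\delta^*(q)\to1$ as $q\to0$.

In earlier work, Hsia and Sheu [6] studied the null space inequality on the support of the sparse solution. They proved a converse Cauchy–Schwarz inequality with the constant
$$C_q=(q/2)^{q/(2-q)}-(q/2)^{2/(2-q)},$$
written $p_q$ there. By checking a fine mesh of exponents, they deduced recovery for all $q$ up to the threshold $0.9181$ when $\delta_{2k}\le1/2$.

This suggests a question. *Does a given support have a threshold exponent at all, so that checking one exponent settles all smaller ones?* More generally, what can the *failure set*
$$F(\Phi,T)=\{q\in(0,1]\mid \ell_q\text{ does not recover }T\}$$
look like? Theorems 1 and 2 give no information at an exponent for which even one other support fails. The closest result we know is an example of Wang, Xu and Tang [7], in which $\ell_1$ recovers a vector and $\ell_{1/2}$ does not. The RIC in that example exceeds $0.999$.

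The answer involves an approximation problem. For $0<q<p\le1$ let
$$E(q,p)=\min_{a,b}\ \max_{0\le t\le1}\big|t^2-at^{2-q}+bt^{2-p}\big|,\qquad \Delta(q,p)=\frac{1-E(q,p)}{1+E(q,p)}.$$
For $p=q$, replace $t^{2-p}$ by $t^{2-q}\ln t$.

Theorem 3 shows that $\delta_{2k}\le\Delta(q,p)$ is the sharp condition for recovery of a support to pass from $\ell_p$ to $\ell_q$. Theorem 4 lists all failure sets and gives the least RIC for each, which depends only on the first interval of failure. Theorem 5 answers the question above, with the sharp constant $\Delta(1,1)=0.9172\ldots$. Theorem 6 treats single vectors, and there $C_q$ reappears. Our main tool is an inequality for null vectors that involves two exponents at once, proved in Section 2.

## 2 A Key Inequality

We write $h_T$ for the vector that equals $h$ on $T$ and vanishes elsewhere.

**Lemma 1** ([1]). *Let $d$ be a positive integer. If $\|v\|_\infty\le\theta$ and $\|v\|_1\le d\theta$, then $v$ is a convex combination of $d$-sparse vectors $\xi$ with $\|\xi\|_\infty\le\theta$ and $\operatorname{supp}\xi\subseteq\operatorname{supp}v$.*

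The next proof begins with the averaging method of [1, 9]. It then replaces the tail of the null vector by a flat one in a way that respects both exponents.

**Lemma 2.** *Let $0<q<p\le1$, $a,b>0$ and $K>1$. Suppose that $\psi(z)=az^q-bz^p$ satisfies $\psi(z)\ge K-z^2$ for $z\ge1$, and that $\delta_{2k}\le\frac{K-1}{K+1}$. Then for every nonzero $h\in{\rm Null}(\Phi)$ and every $T$ with $|T|\le k$, there is $\eta>0$ such that*
$$\sum_{i\notin T}\psi(|h_i|/\eta)\ \ge\ Kk+\|h_T\|_2^2/\eta^2. \tag{1}$$

*Proof.* Rescale $\Phi$ so that $\|y\|_2^2\le\|\Phi y\|_2^2\le K\|y\|_2^2$ for $2k$-sparse $y$. Let $z_1\ge z_2\ge\cdots$ be the moduli of the entries of $h$ outside $T$. More than $k$ of them are nonzero.

Let $j$ be the least index in $\{0,\dots,k-1\}$ with $(k-j)z_{j+1}\le\sum_{i>j}z_i$; the index $k-1$ always qualifies. Let $J$ be the set of positions of $z_1,\dots,z_j$, and put
$$d=k-j,\qquad w=h_{T\cup J},\qquad v=h-w,\qquad \theta=\|v\|_1/d.$$
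Then $\|v\|_\infty\le\theta$, and the minimality of $j$ gives $|h_i|>\theta$ on $J$. Write $U=\|w\|_2^2$, $W=\|v\|_2^2$ and $V=d\theta^2$.

By Lemma 1 there is a random $d$-sparse vector $\xi$, supported off $T\cup J$, with $\mathbb E\xi=v$ and $V_0:=\mathbb E\|\xi\|_2^2\le V$. If $\xi'$ is an independent copy, then $\xi-\xi'$ is $2k$-sparse, so
$$D:=\mathbb E\|\Phi(\xi-v)\|_2^2=\tfrac12\mathbb E\|\Phi(\xi-\xi')\|_2^2\le K(V_0-W).$$
The vectors $\lambda w+\lambda'\xi$ are also $2k$-sparse. Since $\Phi v=-\Phi w$,
$$\mathbb E\|\Phi(\lambda w+\lambda'\xi)\|_2^2=(\lambda-\lambda')^2\|\Phi w\|_2^2+\lambda'^2D.$$
Set
$$r=\max\Big\{\frac WV,\frac{K-1}{2K}\Big\},\qquad \gamma=K(2r-1)+1,\qquad \nu=1-r-\frac1K .$$
Then $\gamma\ge0$, $\gamma W=\gamma rV$ and $r^2-\nu^2=(K-1)\gamma/K^2$. Use the lower isometry bound for $(\lambda,\lambda')=(1,r)$ and the upper bound for $(-1/K,\nu)$. This gives
$$\begin{aligned}U+r^2V_0&\le(1-r)^2\|\Phi w\|_2^2+\nu^2D+(r^2-\nu^2)D\\&\le U/K+K\nu^2V_0+K(r^2-\nu^2)(V_0-W).\end{aligned}$$
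Rearranging, $U+\gamma W\le Kr^2V_0\le Kr^2V$. Hence
$$U+rV\le K(rV-r^2V), \tag{2}$$
and in particular $r<1$.

Define real numbers $L,\eta>0$ by $L\eta^2=rV$ and $L\eta^p=\|v\|_p^p$. The function $t\mapsto\ln\big(\|v\|_t^t/(L\eta^t)\big)$ is convex, vanishes at $p$, and is nonpositive at $2$. Therefore
$$\|v\|_1\le L\eta,\qquad \|v\|_q^q\ge L\eta^q.$$
The first inequality and $L\eta^2=rd\theta^2$ give $\eta\le r\theta$. Thus $|h_i|>\eta$ on $J$, and (2) yields $U+L\eta^2\le K(L-d)\eta^2$.

Scaling $h$ so that $\eta=1$, we conclude that
$$\sum_{i\notin T}\psi(|h_i|)\ge Kj-\|h_J\|_2^2+L\psi(1)\ge Kk-\|h_J\|_2^2+K(L-d)-L\ge Kk+\|h_T\|_2^2.\qquad\square$$

We now look for the best $\psi$. Fix $0<q\le p\le1$, let $\rho$ be uniformly distributed on $[q,p]$, and put
$$\phi(s)=s\,\mathbb Ee^{\rho s}.$$
Thus $\phi(s)=(e^{ps}-e^{qs})/(p-q)$ if $q<p$, and $\phi(s)=se^{qs}$ if $q=p$. Let $\mathcal V$ be the span of $z^q$ and $\phi(\ln z)$. The substitution $t=1/z$ gives
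$$E(q,p)=\min_{g\in\mathcal V}\ \sup_{z\ge1}|1-g(z)|/z^2 .$$
The basis $t^{2-q},\ t^2\phi(-\ln t)$ varies continuously in $C[0,1]$, so $E$ and $\Delta$ are continuous on $0<q\le p\le1$.

A *$(q,p)$-profile* is a tuple $(u,R,\alpha,L)$ with
$$1<u<R,\qquad \alpha=\phi(\ln u)/\phi(\ln R),\qquad L=u^q-\alpha R^q .$$
Since $e^{-qs}\phi(s)$ increases for $s>0$, we have $0<\alpha<1$ and $L>0$. A profile describes a null vector with $k$ entries of size $u$ on $T$, and with $\alpha k$ entries of size $R$ and $Lk$ entries of size $1$ outside $T$. By construction,
$$\alpha g(R)+Lg(1)=g(u)\qquad(g\in\mathcal V). \tag{3}$$
Let $f(r)=\alpha R^r+L-u^r$. The function $u^{-r}f(r)$ is strictly convex and vanishes at $q$ and $p$, doubly if $q=p$. Hence
$$f(r)\le0\iff r\in[q,p]. \tag{4}$$
In particular $f(0)=\alpha+L-1>0$. The *cost* of the profile is $(u^2+\alpha R^2+L)/f(0)$.

For $B>0$ define
$$G_B(s)=1+\int_0^s\big(2e^{q\sigma}-B\phi(\sigma)\big)d\sigma,\qquad \Gamma_B=-G_B(-\infty)=\frac2q+\frac B{pq}-1.$$
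Since $\int_0^s\phi\ge0$, we have $G_B(s)\le e^{2s}$ for all real $s$. On $s\le0$, the function $G_B(s)+e^{2s}$ increases from $-\Gamma_B$ to $2$; call its zero $-\beta$. On $s>0$ it is nonnegative exactly when
$$B\le B^*:=\min_{s>0}\frac{e^{2s}+1+2\int_0^se^{q\sigma}d\sigma}{\int_0^s\phi(\sigma)\,d\sigma}.$$
The quotient tends to infinity at both ends, so the minimum is attained at some $s=\mu$.

Put $u=e^\beta$, $K_B=u^2\Gamma_B>1$ and $\psi_B(z)=K_B+u^2G_B(\ln(z/u))$. Then $\psi_B\in\mathcal V$. If $q<p$, it has the form $az^q-bz^p$ with $a,b>0$. For $0<B\le B^*$ we have shown that
$$\psi_B(z)\le K_B+z^2\quad(z\ge0),\qquad \psi_B(z)\ge K_B-z^2\quad(z\ge1). \tag{5}$$
Equality holds at $z=u$ in the first inequality and at $z=1$ in the second. When $B=B^*$, the second is also an equality at $R=ue^\mu$. We call the profile with these $u$ and $R$ *extremal*.

**Lemma 3.** *Every $(q,p)$-profile has cost at least $1/E(q,p)$. The extremal profile has cost $K_{B^*}=1/E(q,p)$.*

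*Proof.* This is the classical alternation argument. Applying (3) to a best approximant gives $\alpha+L-1\le E(q,p)(u^2+\alpha R^2+L)$. For the extremal profile, (3) with $g=\psi_{B^*}$ and the three equalities in (5) show that the cost is $K_{B^*}$. Finally, (5) gives $E(q,p)\le1/K_{B^*}$. $\square$

The following estimate will let us combine several null vectors without increasing the RIC.

**Lemma 4.** *The extremal profile satisfies $u^2\ge\max\{3/2,\ 2(1-\alpha)(1-2\alpha)\}$.*

*Proof.* Write $G=G_{B^*}$ and $\bar\rho=(p+q)/2$. For $\sigma>0$ we have $\phi(\sigma)\ge\sigma e^{\bar\rho\sigma}\ge\sigma e^{q\sigma}$. The inequalities of Jensen and Chebyshev then give
$$\int_0^{1.2}\phi\ge0.72\,e^{0.8\bar\rho},\qquad \int_0^{1.2}\phi\ge0.6\int_0^{1.2}e^{q\sigma}d\sigma.$$
Taking $s=1.2$ in the definition of $B^*$, we get $B^*\le16.7e^{-0.8\bar\rho}+3.34\le20.04$. For $t>0$,
$$G(-t)+e^{-2t}\ge1+e^{-2t}-2t-B^*\int_0^t\sigma\,\mathbb Ee^{-\rho\sigma}d\sigma. \tag{6}$$
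At $t=0.3$ the right side exceeds $0.948-20.04\cdot0.045>0$. So $\beta>0.3$ and $u^2>1.82$.

Suppose $\bar\rho\ge1/2$. Then $B^*\le14.6$, and $\mathbb Ee^{-\rho\sigma}\le(1+e^{-\sigma})/2$ by convexity. At $t=\frac12\ln2$, the right side of (6) exceeds $0.806-14.6\cdot0.054>0$, so $u^2>2$. The lemma is clear whenever $u^2\ge2$. We may therefore assume $\bar\rho<1/2$ and $0.3<\beta<0.35$.

Next we bound $\mu$. We know that $G'(0)=2$ and $G'(\mu)=-2e^{2\mu}$. The span of $e^{qs}$ and $\phi(s)$ is translation invariant and contains $G'$. Also, $e^{-s}\phi(s)/s$ is positive and nonincreasing. Hence on $[0,\mu]$,
$$G'(s)=2\frac{\phi(s-\mu)}{\phi(-\mu)}-2e^{2\mu}\frac{\phi(s)}{\phi(\mu)}\le2\Big(1-\frac s\mu\Big)e^s-\frac{2s}\mu e^{s+\mu}.$$
Integrating and using $G(\mu)-G(0)=-e^{2\mu}-1$, we obtain $(\mu-2)e^{2\mu}+\mu+2\le0$. Thus $\mu<2$.

Finally, $\phi(s)=se^{\bar\rho s}\,\frac{\sinh(cs)}{cs}$ with $c=(p-q)/2<1/2$, the last factor being $1$ if $c=0$. Therefore
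$$\alpha=\frac{\phi(\beta)}{\phi(\beta+\mu)}\ge\frac{0.3}{2.3}\cdot\frac1e\cdot\frac{1.175}{\sinh1.175}>0.038 .$$
It follows that $2(1-\alpha)(1-2\alpha)<1.78<u^2$. $\square$

## 3 Main Results

We use the null space property for a fixed support.

**Lemma 5** ([5]). *$\ell_q$ recovers $T$ if and only if $\|h_T\|_q<\|h_{T^c}\|_q$ for all nonzero $h\in{\rm Null}(\Phi)$.*

Our examples are multiples of matrices with orthonormal rows, a device due to Davies and Gribonval [4].

**Lemma 6.** *Let $\mathcal N$ be a subspace such that $\|h_{\Omega^c}\|_2^2\ge\|h\|_2^2/K$ whenever $h\in\mathcal N$ and $|\Omega|\le2k$. Then $\mathcal N={\rm Null}(\Phi)$ for some $\Phi$ with $\delta_{2k}\le\frac{K-1}{K+1}$.*

*Proof.* Let the rows of $\Phi_0$ be an orthonormal basis of $\mathcal N^\perp$. If $y$ is $2k$-sparse and $h\in\mathcal N$ is a unit vector, then $\langle y,h\rangle^2\le(1-1/K)\|y\|_2^2$. So $\|y\|_2^2/K\le\|\Phi_0y\|_2^2\le\|y\|_2^2$. Take $\Phi=\sqrt{2K/(K+1)}\,\Phi_0$. $\square$

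**Lemma 7.** *Let $(u,R,\alpha,L)$ be a $(q,p)$-profile and let $p\le\tilde q\le\tilde p\le1$. There is a $(\tilde q,\tilde p)$-profile with the same $u$ and $\alpha$ and no larger cost.*

*Proof.* Define $\tilde R>u$ by $\tilde\phi(\ln\tilde R)=\tilde\phi(\ln u)/\alpha$. The ratio $\tilde\phi/\phi$ is nondecreasing because $\tilde q\ge p$, so $\tilde R\le R$. Hence
$$\tilde f(r)-f(r)=\alpha(\tilde R^r-R^r)+\tilde L-L$$
is nonincreasing for $r\ge0$. It is nonnegative at $p$ and nonpositive at $\tilde q$. Thus $\tilde f(0)\ge f(0)$ and $\tilde f(2)\le f(2)$. The claim follows, since the cost equals $(f(2)+2u^2)/f(0)$. $\square$

Consider now a set of the form
$$F=\bigcup_{j=1}^N[q_j,p_j],\qquad 0<q_1\le p_1<q_2\le p_2<\dots<q_N\le p_N\le1. \tag{7}$$

**Lemma 8.** *For every $\delta>\Delta(q_1,p_1)$ there are $\Phi$, $k$ and $T$ with $|T|=k$, $\delta_{2k}<\delta$ and $F(\Phi,T)=F$.*

*Proof.* Let $K=1/E(q_1,p_1)$. Start from the extremal $(q_1,p_1)$-profile. Lemma 7 provides $(q_j,p_j)$-profiles $(u,R_j,\alpha,L_j)$ of cost at most $K$, with associated functions $f_j$ and $\phi_j$.

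Assume first that $\alpha$ and all $L_j$ are rational. Choose $k$ divisible by $2^N$ such that $\alpha k$ and all $L_jk$ are integers. Label the $k$ points of $T$ by sign vectors $\epsilon\in\{\pm1\}^N$, each used equally often. Let $h^j$ equal $u\epsilon_j$ on $T$. Outside $T$, give $h^j$ exactly $\alpha k$ entries $R_j$ and $L_jk$ entries $1$, using disjoint coordinates for different $j$. These vectors are orthogonal. Let $\mathcal N$ be their span.

For $h=\sum_j c_jh^j$ and $0<r\le1$, subadditivity of $|\cdot|^r$ gives
$$\|h_{T^c}\|_r^r-\|h_T\|_r^r\ge k\sum_j|c_j|^rf_j(r),$$
with equality for $h=h^j$. By (4) and Lemma 5, a matrix with null space $\mathcal N$ has failure set $F$.

To apply Lemma 6, normalize $\max_j|c_j|=1$, attained at $j=i$. For $|\Omega|\le2k$,
$$\frac1k\|h_{\Omega^c}\|_2^2\ge H(c):=\frac1k\sum_l\min\{h_l^2,1\}-2.$$
At a uniformly random point of $T$ we have $|h_l|=u|1+y|$, where $y=c_i\epsilon_i\sum_{j\ne i}c_j\epsilon_j$. This variable is symmetric, with $\mathbb Ey^2=\tau^2:=\sum_{j\ne i}c_j^2$. Direct substitution gives
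$$H(c)=\sum_jc_j^2f_j(0)+S-Z,$$
where
$$S=\sum_{j\ne i}\big((1-\alpha)c_j^2+\alpha\min\{c_j^2R_j^2,1\}\big),\qquad Z=\mathbb E\big(1-u^2(1+y)^2\big)_+ .$$

We claim that $Z\le S$. For $A>0$ we have $u^2(1+y)^2+Ay^2\ge u^2A/(u^2+A)$. Moreover, the integrand of $Z$ vanishes for $y\ge0$. By symmetry,
$$Z\le\frac{A\tau^2+A'}2\qquad\text{whenever } A'\ge0\text{ and }\frac{u^2A}{u^2+A}\ge1-A'.$$
The two inequalities of Lemma 4 say exactly that $(A,A')=(2u^2,0)$ and $(2-2\alpha,2\alpha)$ are allowed. Thus
$$Z\le\min\{u^2\tau^2,\ (1-\alpha)\tau^2+\alpha\}.$$
If $|c_j|R_j\ge1$ for some $j\ne i$, then $S\ge(1-\alpha)\tau^2+\alpha$. Otherwise $S=\sum_{j\ne i}(1-\alpha+\alpha R_j^2)c_j^2$. The function
$$\frac{e^{2s}-1}{\phi_j(s)}=\frac{2\sinh s}{s}\cdot\frac{se^s}{\phi_j(s)}$$
increases for $s>0$, so $\alpha(R_j^2-1)\ge u^2-1$ and $S\ge u^2\tau^2$. This proves the claim. Consequently
$$H(c)\ge\sum_jc_j^2f_j(0)\ge\frac1K\sum_jc_j^2(u^2+\alpha R_j^2+L_j)=\frac{\|h\|_2^2}{Kk}, \tag{8}$$
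and Lemma 6 applies.

For general $\alpha$ and $L_j$, (8) remains valid as an inequality between explicit functions of $c$ and the parameters. Replace $\alpha$ and $L_j$ by nearby rationals. Then adjust the two heights $R_j$ and $1$ in $h^j$ so that $f_j$ keeps its zeros $q_j,p_j$, with multiplicity. The implicit function theorem allows this: the derivatives of $f_j(r)$ with respect to the logarithms of the heights are $\alpha rR_j^r$ and $L_jr$, and a nontrivial combination of these has at most one positive zero, counted with multiplicity.

Property (4) is preserved, so the failure set is still $F$. Both $H(c)$ and $\|h\|_2^2/k$ change arbitrarily little, uniformly on $\max_j|c_j|=1$. Lemma 6 therefore applies with a constant arbitrarily close to $K$. $\square$

We can now prove the main theorems.

**Theorem 3.** *Let $0<q<p\le1$ and $|T|\le k$. If $\delta_{2k}\le\Delta(q,p)$ and $\ell_p$ recovers $T$, then $\ell_q$ recovers $T$. The bound is sharp.*

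*Proof.* Take $\psi=\psi_{B^*}=az^q-bz^p$ and $K=K_{B^*}=1/E(q,p)$. Let $h$ be a nonzero null vector. By (5), the right side of (1) is at least $\sum_{i\in T}\psi(|h_i|/\eta)$. Hence
$$a\eta^{-q}\big(\|h_{T^c}\|_q^q-\|h_T\|_q^q\big)\ge b\eta^{-p}\big(\|h_{T^c}\|_p^p-\|h_T\|_p^p\big)>0,$$
and Lemma 5 gives the first assertion. For sharpness, apply Lemma 8 to $F=[q,p']$ and let $p'$ increase to $p$. $\square$

**Theorem 4.** *A nonempty set $F$ equals $F(\Phi,T)$ for some $\Phi,k,T$ with $|T|\le k$ and $\delta_{2k}<1$ if and only if it has the form (7). The infimum of $\delta_{2k}$ over all such triples is $\Delta(q_1,p_1)$ if $p_1<1$, and $\delta^*(q_1)$ if $p_1=1$.*

*Proof.* By Lemma 5 and compactness of the unit sphere, $F(\Phi,T)$ is closed in $(0,1]$. By Theorem 2 it stays away from $0$. Lemma 5 also shows that it is definable in the real field with exponentiation. By Wilkie's theorem [8], every such subset of $\mathbb R$ is a finite union of points and intervals. So $F(\Phi,T)$ has the form (7). Lemma 8 gives the converse.

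Suppose $p_1<1$. Then $\ell_{q_1}$ fails on $T$, while $\ell_p$ succeeds for all $p$ slightly above $p_1$. Theorem 3 and continuity give $\delta_{2k}\ge\Delta(q_1,p_1)$. Lemma 8 shows that this is the infimum.

Suppose $F=[q,1]$. Theorem 2 gives $\delta_{2k}\ge\delta^*(q)$. As in [4], take a rational $L>1$ and a single null vector with $k$ entries $L^{1/q}$ on $T$ and $Lk$ entries $1$ elsewhere. Its failure set is $[q,1]$, and Lemma 6 applies with $K=(L^{2/q}+L)/(L-1)$. As $L\to1/\zeta$,
$$K\to\frac{2-q}{2-q-2\zeta}=\frac{1+\delta^*(q)}{1-\delta^*(q)}.\qquad\square$$

**Theorem 5.** *Suppose $\delta_{2k}\le\Delta(1,1)=0.9172\ldots$. Then for every $T$ with $|T|\le k$, either $\ell_q$ recovers $T$ for all $q\in(0,1]$, or there is $q_T\in(0,1]$ such that $\ell_q$ recovers $T$ exactly when $q<q_T$.*

*Conversely, for every $\delta>\Delta(1,1)$ there is $q_\delta<1$ such that every set (7) with $q_1>q_\delta$ is a failure set of a matrix with $\delta_{2k}<\delta$.*

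*Proof.* Lemmas 3 and 7 give $1/E(1,1)\le1/E(q,p)$, that is, $\Delta(1,1)\le\Delta(q,p)$. By Theorem 3, $q\in F(\Phi,T)$ implies $[q,1]\subseteq F(\Phi,T)$. By Theorem 4, a nonempty failure set has a least element $q_T$. The converse follows from Lemma 8 and the continuity of $\Delta$. $\square$

**Remark 1.** For $q=p=1$ we have $G_B(s)=(2+B-Bs)e^s-1-B$. The tangency at $\mu$ reduces to
$$\mu=2\tanh\mu,\qquad B^*=2(1+e^\mu)/\mu.$$
This gives $\mu\approx1.91501$, $B^*\approx8.1326$, $u\approx1.59273$ and $K_{B^*}=u^2(1+B^*)\approx23.17$. Hence $\Delta(1,1)\approx0.91724$.

We turn to single vectors. Here the hypothesis is weaker, since other vectors on the same support may fail to be recovered, and the approximation problem gains a constraint. For $0<q<1$ let
$$\hat E(q)=\min_{a,b}\ \max\Big\{\max_{0\le t\le1}|t^2-at^{2-q}+bt|,\ \frac{b^2}4\Big\},\qquad \hat\Delta(q)=\frac{1-\hat E(q)}{1+\hat E(q)}.$$

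**Theorem 6.** *If $\delta_{2k}\le\hat\Delta(q)$, then every $k$-sparse vector recovered by $\ell_1$ is recovered by $\ell_q$. The bound is sharp. For $q\ge2/5$ it equals $(1-y^2)/(1+y^2)$, where $y$ is the least positive root of*
$$y^q=C_q^{\,2-q}(1+2y-y^2). \tag{9}$$

*Proof.* Take $p=1$. In $\psi_B=az^q-bz$ we have $b=uB/(1-q)$. So $b^2\le4K_B$ exactly when
$$B\le B_1:=2(1-q)(2-q)/q.$$
Put $B=\min\{B^*,B_1\}$, $\psi=\psi_B$ and $K=K_B$. By (5), $\hat E(q)\le1/K$.

For $z,z'\ge0$ we have
$$\psi(z)-\psi(z')\le K+(z-z')^2. \tag{10}$$
Indeed, if $z\ge z'$, the left side is at most $\psi(z-z')$ and (5) applies. If $z<z'$, it is at most $b(z'-z)$, and $b\le2\sqrt K$.

Suppose $\delta_{2k}\le\frac{K-1}{K+1}$ and $\ell_1$ recovers a $k$-sparse $x$ with support $T$. For a nonzero null vector $h$, (1) and (10) give $\sum_i\psi(|x_i+h_i|/\eta)\ge\sum_i\psi(|x_i|/\eta)$. That is,
$$a\eta^{-q}\big(\|x+h\|_q^q-\|x\|_q^q\big)\ge b\eta^{-1}\big(\|x+h\|_1-\|x\|_1\big)>0.$$
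So $\ell_q$ recovers $x$.

We next show that $\hat E(q)=1/K$ and that the bound is sharp. If $B=B^*$, then $\hat E(q)\ge E(q,1)=1/K$, and sharpness follows from Theorem 3.

Let $B=B_1$. Then $b=2\omega$, where $\omega=\sqrt K=u(2-q)/q$. Put $L=u^q$ and $\alpha=(u-u^q)/\omega$. Every function $g(z)=a'z^q-b'z$ satisfies
$$Lg(1)=g(u)+\alpha b'\omega.$$
For $g=\psi$ this reads
$$K(L-1-\alpha)=u^2+\alpha\omega^2+L. \tag{11}$$
For an optimal pair $(a',b')$ in the definition of $\hat E=\hat E(q)$, it gives
$$L(1-\hat E)\le1+\hat Eu^2+\alpha(1+\hat E\omega^2).$$
By (11), $\hat E\ge1/K$.

Choose rationals $L'<L$ and $\alpha'$, close to $L$ and $\alpha$, with $0<u-\alpha'\omega<L'$. Take three blocks of coordinates of integer sizes $l$, $\alpha'l$ and $L'l$, and put $k=(1+\alpha')l$. On these blocks let $h$ take the values $-u,\omega,1$, and let $x$ take the values $u,X,0$. As in [7], $X$ will be large.

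Deleting the $2k$ largest entries of $h$ in modulus leaves $(L'-1-\alpha')l$ ones. By (11) and Lemma 6, $h$ spans the null space of a matrix whose $\delta_{2k}$ exceeds $\frac{K-1}{K+1}$ by at most an arbitrarily small amount. For $t\ne0$,
$$\|x+th\|_1-\|x\|_1\ge l\big(t(\alpha'\omega-u)+|t|L'\big)>0,$$
so $\ell_1$ recovers $x$. However, $\|x+h\|_q^q-\|x\|_q^q\to l(L'-u^q)<0$ as $X\to\infty$. This proves sharpness.

Finally, $\phi(s)\le se^s\le e^{2s-1}$ for $s>0$, so $B^*\ge2e$. For $q\ge2/5$ we have $B_1\le4.8$, and therefore $B=B_1$. Then $a=4u^{2-q}/q^2=(\omega/C_q)^{2-q}$. With $z=\omega y$, the equation $\psi(z)=K-z^2$ becomes (9). Its least positive root is $z=1$, so $y^2=1/K$. $\square$

**Remark 2.** The bounds of Theorems 3 and 6 are strictly larger than $\delta^*(q)$. Indeed, $b>0$ gives $u^q\psi(1)>\psi(u)$, that is, $K>(u^2+u^q)/(u^q-1)$. By Theorem 2 and the last example in the proof of Theorem 4, this quotient is at least $(1+\delta^*(q))/(1-\delta^*(q))$. For instance,
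$$\delta^*(\tfrac12)\approx0.8576,\qquad \hat\Delta(\tfrac12)\approx0.9297,\qquad \Delta(\tfrac12,1)\approx0.9628.$$
As $q\to1$, the root of (9) tends to $\sqrt2-1$ and $\hat\Delta(q)\to1/\sqrt2$. So for single vectors, unlike supports, no RIC bound above $1/\sqrt2$ gives monotonicity in the exponent on all of $(0,1]$.

**Remark 3.** The examples can be given an arbitrarily small ratio $m/n$. Take the direct sum with a sufficiently wide matrix satisfying $\delta_{2k}\le1/2$. This preserves the RIC bounds and the recovery properties on the original coordinates.

## 4 Conclusion

Below the sharp bound $\delta_{2k}\le0.9172\ldots$, every support of size at most $k$ has a threshold exponent, although $\ell_1$ minimization can already fail on some supports just above $1/\sqrt2$. Beyond this bound the failure set can have any finite number of components, and the least RIC that realizes it is determined by the first component alone. We also found the sharp bound under which a $k$-sparse unique solution of the $\ell_1$ program is the unique global minimizer of the nonconvex $\ell_q$ problem. We have not treated single vectors with two exponents below $1$, RICs of other orders, or Schatten quasi-norms.
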